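# One Player Can Accelerate Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faster algorithms for distributed Nash equilibrium seeking normally require every player to change its update. We show that one player is enough. Consider a restricted strongly monotone game in which all players but one run consensus-based gradient play, or the Accelerated Direct Method of Tatarenko and Nedić, unchanged. By altering only its own messages, the remaining player reduces the dependence on the condition number from quadratic to linear, up to a logarithm. It needs to know neither the graph nor the other players' costs. If it knows the mixing matrix and the actions are unconstrained, the logarithm disappears. For ill-conditioned quadratic games it then attains, on every network, the order of the best dimension-free rate available when all players are reprogrammed. Without such a player, no constant tuning avoids the quadratic dependence.

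## I. INTRODUCTION

The Nash equilibria of a convex game solve a variational inequality for its pseudo-gradient [1]. Let this mapping be restricted strongly monotone with constant $\mu$, let each of the $n$ players have an $L$-Lipschitz gradient, and put $\gamma=L/\mu$. We say that a method has *time constant* $\tau$ if its error after $k$ rounds is $O(\exp\{-k/\tau\})$. With full information and fixed $n$, gradient play has a time constant of order $\gamma^2$. The extragradient method [2] and operator extrapolation [3] reduce it to order $\gamma$.

On a communication graph, each player keeps an estimate of the joint action and averages it with those of its neighbors. Geometric rates for such schemes were proved in [4]–[6]. Tatarenko and Nedić [7], [8] added an extrapolation term and obtained a time constant of order $\gamma^2n^2/(1-\sigma)$, where $1-\sigma$ is the spectral gap of the mixing matrix. To our knowledge, this is the best published guarantee for consensus-based methods under these assumptions.

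If the whole protocol may be replaced, one can instead relay exact values across a graph of diameter $D$ and take an extragradient step every $O(D)$ rounds. The time constant is then $O(\kappa D)$, where $\kappa\le\sqrt n\,\gamma$ is the condition number of the pseudo-gradient. Related optimality results for delayed and distributed oracles appear in [9], [10].

All these improvements prescribe a new update to everyone, although the players are autonomous. We ask *how many players have to adopt a faster method for the whole network to be accelerated*. The answer is one, and it can be any of them. We call this player the leader and prove the following.

- A leader that does not know the graph achieves the time constant $\gamma n^{3/2}/(1-\sigma)$, up to a logarithm, while the others keep the algorithm and step size of [7] (Theorem 1 and Corollary 1).
- In unconstrained games with large $\kappa$, a leader that knows the mixing matrix achieves $O(\kappa n)$. For quadratic games it achieves the optimal order $O(\kappa D)$ on every graph (Theorem 2 and Proposition 3).
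- Without a leader, the method of [7] has a time constant of order at least $\gamma^2$ on every network, for all constant parameters (Proposition 1).

The influence of a single node is familiar from pinning control [11] and leader–follower controllability [12]. A single malicious node is also known to be able to move the limit of a distributed optimization algorithm [13]. Here the node preserves the limit and improves the order of the rate. We borrow the outer iteration from [2] and the use of minimal polynomials from finite-time consensus [14]. Removing zeros of a system by periodic hold patterns is an idea from sampled-data control [15].

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The projection onto $\Omega$ is $\mathcal P_\Omega$, the all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. The letters $c,C$ denote positive constants that depend only on the mixing matrix and may change from line to line.

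## II. DISTRIBUTED LEARNING WITH ONE DEVIATING PLAYER

Player $i\in[n]$, $n\ge2$, has a cost $J_i$ and an action set $\Omega_i$. Put $\Omega=\prod_i\Omega_i$, $F_i=\nabla_iJ_i$ and $F=(F_1,\dots,F_n)$.

**Assumption 1.** Each $\Omega_i$ is a closed interval, possibly unbounded. Each $J_i$ is convex and continuously differentiable in $x_i$.

Scalar actions only simplify the notation. All proofs hold with the same constants for boxes of any dimension and, in the unconstrained case, for actions in Hilbert spaces.

**Assumption 2.** There are a Nash equilibrium $x^*$ and $\mu>0$ such that $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $\Omega$.

Since $x^*$ solves the variational inequality, it follows that
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad x\in\Omega.\tag{1}$$

**Assumption 3.** Each $F_i$ is $L$-Lipschitz on $\Omega$, with $L\ge\mu$.

Thus $F$ is Lipschitz with constant $\ell=\sqrt nL$. We set $\kappa=\ell/\mu$.

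**Assumption 4.** The communication graph is connected and has diameter $D$. The matrix $W=[w_{ij}]$ is symmetric and stochastic, its positive off-diagonal entries correspond exactly to the edges, and its second largest singular value is $\sigma<1$.

In round $k$, player $i$ sends its estimate $x_{(i)}^k$ of the joint action to its neighbors. The $i$th coordinate of this estimate is its own action. The estimates are the rows of a matrix $\mathbf x^k$, and $\mathbf x^*=\mathbf 1x^{*\mathrm T}$. We take all initial estimates in $\Omega$. The Accelerated Direct Method [7] is
$$\begin{aligned}
\hat x_{(i)}^k&=\textstyle\sum_jw_{ij}x_{(j)}^k,\\
g_i^k&=F_i(\hat x_{(i)}^k)+\lambda\big[F_i(x_{(i)}^k)-F_i(\hat x_{(i)}^{k-1})\big],\\
x_{(i)i}^{k+1}&=\mathcal P_{\Omega_i}\{\hat x_{(i)i}^k-\alpha g_i^k\},\qquad x_{(i)j}^{k+1}=\hat x_{(i)j}^k\quad(j\ne i),
\end{aligned}\tag{2}$$
with $\hat x_{(i)}^{-1}=x_{(i)}^0$. For $\lambda=0$ this is distributed gradient play.

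The points $x_{(i)}^k$ and $\hat x_{(i)}^{k-1}$ differ only in coordinate $i$. The extrapolation in (2) therefore ignores the opponents' moves, which has the following consequence (see the Appendix).

**Proposition 1.** *For every $W$ there is $C$ with the following property. Let $\gamma\ge C$, and let all players use (2) with any $\alpha>0$ and $\lambda\ge0$. Then some unconstrained quadratic game satisfying Assumptions 1–3, and some initial point, give*
$$\limsup_k\|\mathbf x^k-\mathbf x^*\|^{1/k}\ge1-C/\gamma^2.$$
*If $\alpha\ge C\mu/L^2$, they can be chosen so that the iterates diverge.*

From now on, the *followers* $1,\dots,n-1$ use (2) with fixed $\alpha>0$ and $\lambda\in[0,1]$. The leader, labeled $n$, chooses its message $x_{(n)}^k$ freely. It still sends the same vector to all its neighbors, and it observes only the average $\hat x_{(n)}^k$ and its own gradient.

**Remark 1.** A leader would be powerless if actions were observed directly. Let two other players use gradient play with $F_1=\mu x_1+\frac L2x_2$ and $F_2=\mu x_2-\frac L2x_1$. Whatever the rest do, each step multiplies their squared error by $(1-\alpha\mu)^2+\alpha^2L^2/4\ge1-4/\gamma^2$. Partial information is what makes unilateral acceleration possible.

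## III. ALGORITHM DEVELOPMENT

### A. Unilateral Acceleration

Suppose the leader keeps repeating a message $q$. In the absence of constraints, follower $j$ adds about $-\alpha F_j(q)$ to column $j$ of the estimation matrix in each round. Averaging preserves column sums, so in steady state the leader must absorb exactly this amount. Its disagreement with its neighbors therefore reveals the entire pseudo-gradient.

Let $V$ be $W$ with the last row and column removed, and let $w=(w_{in})_{i<n}$. Then $V\mathbf 1+w=\mathbf 1$. Let $\rho$ be the spectral norm of $V$, and put $G=(I-V)^{-1}$. The leader knows $n,\alpha,\mu,L$, the box $\Omega$, and bounds
$$H\ge\frac1{1-\rho},\qquad r\ge\max_jG_{jj}.$$
It sets
$$\eta=\frac1{4\ell},\qquad\theta=\frac1{8\sqrt\kappa},\qquad T=1+\Big\lceil2H\ln\frac{352\sqrt n}{\alpha\mu}\Big\rceil.$$

**Algorithm 1: Unilateral Acceleration (player $n$ only)**

> **Hold**$(q)$: send $q$ for $T$ rounds. With $\hat x_{(n)}$ the average observed in the last of them, return $u$ with $u_j=(q_j-\hat x_{(n)j})/\alpha$ for $j<n$ and $u_n=F_n(q)$.
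>
> Set $z_0=x_{(n)}^0$. For $m=0,1,\dots$:
> 1. $y_m=\mathcal P_\Omega\{z_m-\eta\,\mathrm{Hold}(z_m)\}$;
> 2. $q_m=y_m+\theta(z_m-y_m)$;
> 3. $z_{m+1}=\mathcal P_\Omega\{z_m-\eta\,\mathrm{Hold}(q_m)\}$.

**Remark 2.** A follower pressed against an endpoint of its interval does not move, so its gradient is hidden from the leader. Step 2 retreats from the boundary far enough that the hidden part cannot affect Step 3.

### B. Analysis

We assume that the followers' step size satisfies
$$\alpha LH\le\tfrac18,\qquad\alpha r\le\theta\eta.\tag{3}$$
We repeatedly use the following property of projections onto closed convex sets:
$$p=\mathcal P\{p+v\}\ \Longrightarrow\ p=\mathcal P\{p+tv\}\quad\text{for all }t\ge0.\tag{4}$$

**Lemma 1.** *We have $Gw=\mathbf 1$, $0\le G_{ij}\le G_{jj}$ and $G_{jj}\ge1$. One may take $H=n/(1-\sigma)$ and $r=2/(1-\sigma)$.*

*Proof.* Extend $v\in\mathbb R^{n-1}$ by a zero to $\tilde v\in\mathbb R^n$, and let $\tilde v_\perp$ be its component orthogonal to $\mathbf 1$. Then
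$$v^{\mathrm T}(I-V)v\ge(1-\sigma)\|\tilde v_\perp\|^2\ge(1-\sigma)\max\{\|v\|^2/n,\ v_j^2/2\}.$$
As $V$ is symmetric and nonnegative, $\rho$ is its largest eigenvalue. This gives $H$, and the choice $v=Ge_j$ gives $r$.

The entry $G_{ij}$ is the expected number of visits to $j$ made by the random walk from $i$ before it reaches $n$. The inequalities follow from the Markov property. Finally, $w=(I-V)\mathbf 1$. ∎

Let $X^k$ and $\hat X^k$ collect the followers' rows. Their state is $Z^k=(X^k,\hat X^{k-1})$, which we measure in the norm $|(X,Y)|=\|X\|+2\alpha L\|Y\|$. Let $Z^*$ be the state all of whose rows equal $x^*$.

**Lemma 2.** *While the leader sends $q\in\Omega$, the followers' update is a contraction with factor $1-1/(2H)$. Let $\bar Z(q)$ be its fixed point. At this point, let $\bar u(q)$ be the output of Hold and $g(q)$ the vector of directions in (2), completed by $g_n(q)=F_n(q)$. Put $\delta_j=\alpha G_{jj}$ for $j<n$, $\delta_n=0$, $\Delta=\operatorname{diag}(\delta_j)$, and $p(q)=\mathcal P_\Omega\{q-\Delta g(q)\}$. Then:*

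*(a) $\|g(q)-F(q)\|\le\ell\|q-p(q)\|$.*

*(b) $\|g(q)-F(x^*)\|\le4\ell\|q-x^*\|$ and $|\bar Z(q)-Z^*|\le5\sqrt n\|q-x^*\|$.*

*(c) If $q=y+\theta(z-y)$ with $y,z\in\Omega$, then $\mathcal P_\Omega\{z-\eta\bar u(q)\}=\mathcal P_\Omega\{z-\eta g(q)\}$.*

*Proof.* The update keeps all rows in $\Omega$. Suppose the two components of two states differ in norm by $e$ and $h$. After one round they differ by at most $(\rho+2\alpha L)e+\alpha Lh$ and $e$, respectively. By (3), the new distance is at most
$$(\rho+4\alpha L)e+\alpha Lh\le\Big(1-\frac1{2H}\Big)(e+2\alpha Lh).$$

At the fixed point $(X,\hat X)$, put $s_j=\hat X_{jj}-X_{jj}$. Then $(I-V)X=wq^{\mathrm T}-[\operatorname{diag}(s),0]$, so
$$X_{ij}=q_j-G_{ij}s_j\quad(j<n),\qquad X_{in}=q_n.$$
Moreover, $X_{jj}=\mathcal P_{\Omega_j}\{X_{jj}+s_j-\alpha g_j\}$. Applying (4) with $t=G_{jj}$ gives $X_{jj}=p_j$. Since $w^{\mathrm T}G=\mathbf 1^{\mathrm T}$,
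$$\bar u_j=s_j/\alpha=(q_j-p_j)/\delta_j,\qquad j<n.\tag{5}$$

By Lemma 1, every row of $X$ or $\hat X$ differs from $q$ in coordinate $j$ by at most $|q_j-p_j|$. Now $g_j$ is a convex combination of the values of $F_j$ at two such rows. This proves (a).

We have $x^*=\mathcal P_\Omega\{x^*-\Delta F(x^*)\}$ and $\delta_j\ell\le1/32$. Hence (a) yields
$$\|p-x^*\|\le\|q-x^*\|+\tfrac1{32}\big(\|q-p\|+\|q-x^*\|\big).$$
Thus $\|q-p\|\le3\|q-x^*\|$, and every row lies within $4\|q-x^*\|$ of $x^*$. As $2\alpha L\le1/4$, this proves (b).

For (c), fix $j<n$. If $q_j-\delta_jg_j\in\Omega_j$, then $\bar u_j=g_j$ by (5). If this point lies below the lower endpoint $a_j$, then
$$g_j>\bar u_j=\frac{q_j-a_j}{\delta_j}\ge\frac{\theta(z_j-a_j)}{\delta_j}\ge\frac{z_j-a_j}\eta,$$
so both projections have $j$th coordinate $a_j$. The upper endpoint is symmetric. ∎

The next statement is the usual extragradient estimate, with the error terms that we need.

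**Proposition 2.** *Let $z\in\Omega$, $y=\mathcal P_\Omega\{z-\eta g\}$, $z^+=\mathcal P_\Omega\{z-\eta g'\}$ and $R=\|z-y\|$. Suppose that, for some $\xi\ge0$,*
$$\eta\|g-F(y)\|\le R/2+\xi,\qquad\eta\|g'-F(y)\|\le\theta R+\xi.$$
*Then*
$$\|z^+-x^*\|^2\le\Big(1-\frac1{8\kappa}\Big)\|z-x^*\|^2-\frac{R^2}8+28\kappa\xi^2.$$

*Proof.* The two projections satisfy
$$\begin{aligned}
2\eta\langle g',z^+-x^*\rangle&\le\|z-x^*\|^2-\|z^+-x^*\|^2-\|z-z^+\|^2,\\
2\eta\langle g,y-z^+\rangle&\le\|z-z^+\|^2-\|y-z^+\|^2-R^2.
\end{aligned}$$
Adding them and using Young's inequality gives
$$\|z^+-x^*\|^2\le\|z-x^*\|^2-R^2+\eta^2\|g-g'\|^2-2\eta\langle g',y-x^*\rangle.$$
Here $\eta^2\|g-g'\|^2\le(\frac58R+2\xi)^2\le R^2/2+20\xi^2$. With $Y=\|y-x^*\|$, inequality (1) gives
$$-2\eta\langle g',y-x^*\rangle\le-\frac{Y^2}{2\kappa}+2(\theta R+\xi)Y\le-\frac{Y^2}{4\kappa}+\frac{R^2}8+8\kappa\xi^2.$$
It remains to use $R^2/4+Y^2/(4\kappa)\ge\|z-x^*\|^2/(8\kappa)$. ∎

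We can now prove the first main result.

**Theorem 1.** *Let Assumptions 1–4 and (3) hold, and let the leader use Algorithm 1. Then, for all $k\ge0$,*
$$\|\mathbf x^k-\mathbf x^*\|\le39\sqrt n\,\exp\Big\{-\frac k{64\kappa T}\Big\}\max_i\|x_{(i)}^0-x^*\|.$$

*Proof.* Let $B_m=(1-\frac1{32\kappa})^m\max_i\|x_{(i)}^0-x^*\|$. We prove by induction that
$$\|z_m-x^*\|\le B_m,\qquad|Z^{2Tm}-Z^*|\le17\sqrt nB_m.\tag{6}$$
This holds for $m=0$. Assume it for $m$, drop the index, and put $\xi=B/(64\kappa)$.

*Step 1: transients.* Suppose a hold starts within $22\sqrt nB$ of its fixed point. By Lemma 2 and the choice of $T$, after $T-1$ updates the distance is at most $\alpha\mu B/16$. Since $\|w\|\le1$, the output satisfies
$$\eta\|u-\bar u\|\le\eta\mu B/16=\xi.\tag{7}$$
By (6) and Lemma 2(b), this applies to the first hold, which ends within $6\sqrt nB$ of $Z^*$.

Put $g=g(z)$ and $\bar y=\mathcal P_\Omega\{z-\eta g\}$. Lemma 2(c), with both points equal to $z$, and (7) give $\|y-\bar y\|\le\xi$. Also,
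$$\|\bar y-x^*\|\le B+\eta\|g-F(x^*)\|\le2B.$$
Hence $\|q-x^*\|\le3B$ and $|\bar Z(q)-Z^*|\le15\sqrt nB$. The second hold thus starts within $21\sqrt nB$ of its fixed point. It satisfies (7) and ends within $16\sqrt nB\le17\sqrt nB_{m+1}$ of $Z^*$. Throughout both holds, $|Z^k-Z^*|\le36\sqrt nB$.

*Step 2: steady-state errors.* Let $R=\|z-\bar y\|$. As $\delta_j\le\eta$, we have $\|z-p(z)\|\le R$. Lemma 2(a) then gives
$$\eta\|g-F(\bar y)\|\le R/2.$$
Put $g'=g(q)$ and $e=\eta\|g'-F(\bar y)\|$. The point $q$ is within $\xi$ of $\bar y+\theta(z-\bar y)$, so $\|q-\bar y\|\le\theta R+\xi$. Applying (4) in each coordinate,
$$\bar y=\mathcal P_\Omega\{\bar y+\Delta(z-\bar y)/\eta-\Delta g\}.$$
We compare this with $p(q)=\mathcal P_\Omega\{q-\Delta g'\}$ and use $0\le\delta_j/\eta\le\theta$:
$$\|p(q)-\bar y\|\le\xi+\theta R+\theta\eta\|g-g'\|\le\xi+\tfrac32\theta R+\theta e.$$
By Lemma 2(a),
$$4e\le\|q-p(q)\|+\|q-\bar y\|\le\tfrac72\theta R+3\xi+\theta e.$$
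Since $\theta\le1/8$, we obtain $e\le\theta R+\xi$.

*Step 3: contraction.* Proposition 2 applies to $\bar y$ and $\bar z=\mathcal P_\Omega\{z-\eta g'\}$. It gives $\|\bar z-x^*\|^2\le(1-\frac{15}{128\kappa})B^2$. By Lemma 2(c) and (7), $\|z_{m+1}-\bar z\|\le\xi$. Therefore
$$\|z_{m+1}-x^*\|\le\Big(1-\frac{15}{256\kappa}+\frac1{64\kappa}\Big)B\le B_{m+1}.$$
This proves (6). By Step 1, $\|\mathbf x^k-\mathbf x^*\|\le37\sqrt nB_{\lfloor k/(2T)\rfloor}$, and the theorem follows. ∎

**Corollary 1.** *Let $\sqrt n\,\gamma\ge64$, and take $H,r$ from Lemma 1. Then (3) holds for every $\alpha\le(1-\sigma)\mu/(8nL^2)$. This includes every step size allowed by [7, Theorem 1]. For $\alpha$ of this order, one player running Algorithm 1 yields the time constant*
$$O\Big(\frac{\gamma n^{3/2}}{1-\sigma}\log\frac{n\gamma}{1-\sigma}\Big).$$

*Proof.* We have $\alpha LH\le1/(8\gamma)$ and $\alpha r\le\eta/\kappa\le\theta\eta$. The theorem in [7] requires $\alpha\le n\mu(1-\sigma^2)/(4(\mu+2nL)^2)$, which is below the stated bound. ∎

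On a fixed network, (3) allows $\alpha$ up to order $1/(L\sqrt\gamma)$. By Proposition 1, the leader therefore also stabilizes step sizes at which the original method diverges.

### C. Optimal Rates on a Known Network

Now let $\Omega=\mathbb R^n$, and let the leader know $W$. In this subsection $\ell$ may be *any* Lipschitz constant of $F$, with $\kappa,\eta,\theta$ defined from it as before. Proposition 2 is unaffected. Put
$$\mathcal K=\operatorname{span}\{w,Vw,V^2w,\dots\},\qquad d=\dim\mathcal K\le n-1.$$
Note that $\mathbf 1=Gw\in\mathcal K$. The leader will now cancel the transients, so it no longer has to wait for them to decay.

Write $b^t=x_{(n)}^t$ for its messages and $z_0=x^0_{(n)}$. It can compute the response of the network without gradient steps,
$$U^0=\mathbf 1z_0^{\mathrm T},\qquad U^{t+1}=VU^t+w(b^t)^{\mathrm T}.$$
Let $U_j^t$ be row $j$ of $U^t$. Put $E^t=X^t-U^t$ and $\varepsilon_t=\max\{\|E^t\|,\|\hat X^{t-1}-U^t\|\}$. Since $\hat X^t=U^{t+1}+VE^t$, the update (2) gives
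$$\varepsilon_{t+1}\le\rho\varepsilon_t+\alpha\|g^t\|,\qquad|g_j^t-F_j(U_j^{t+1})|\le3\ell\varepsilon_t.\tag{8}$$

**Lemma 3.** *Let $N=d$, or let $N=D$ if $F$ is affine. The rounds can be divided into slots of length at most $2N+1$, apart from a first slot of length at most $C$, with the following property. At the start of each slot the leader picks a point $q$. Let $q_-$ be the previous point, with $q=q_-=z_0$ in the first slot. By sending messages of the form $q+a(q_--q)$ with $|a|\le C$, the last of which is $q$, the leader obtains by the end of the slot a vector $u$ with*
$$\|u-F(q)\|\le C\ell\max_t\varepsilon_t.$$
*The maximum is over the last $C$ rounds.*

*Proof.* Call an error of this size admissible. The leader evaluates $F_n(q)$ itself, so fix $j<n$. In round $t$ it observes $o^t=-w^{\mathrm T}E^te_j/\alpha$.

Let $\chi$ be the polynomial of degree $d$ with $\chi(V)w=0$ and $\chi(1)=1$. Define the polynomial
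$$\pi(\zeta)=w^{\mathrm T}\big(\chi(\zeta)I-\chi(V)\big)(\zeta I-V)^{-1}e_j=\chi(\zeta)\,w^{\mathrm T}(\zeta I-V)^{-1}e_j.$$
Then $\pi(1)=1$. Let $d_j\le D$ be the distance from $j$ to $n$. The first nonzero term of the sequence $w^{\mathrm T}V^se_j$ occurs at $s=d_j-1$, so $\deg\pi=d-d_j$.

Let $\mathsf S$ be the forward time shift. Column $j$ of $E^t$ obeys $E^{t+1}e_j=VE^te_j-\alpha g_j^te_j$, and the columns of $U^t$ lie in $\mathcal K$. Unrolling both recursions for $d$ steps, and using the symmetry of $V$, gives
$$\chi(\mathsf S)o=\pi(\mathsf S)g_j,\qquad\chi(\mathsf S)U_j=\pi(\mathsf S)b.\tag{9}$$

*General games.* Since $V^d\mathbf 1\in\mathcal K$, there are $a_0,\dots,a_{d-1}$ with
$$V^d\mathbf 1+\sum_{s<d}a_sV^{d-1-s}w=0.$$
The leader sends $q+a_s(q_--q)$ for $s=0,\dots,d-1$. This moves $U$ exactly from $\mathbf 1q_-^{\mathrm T}$ to $\mathbf 1q^{\mathrm T}$. It then sends $q$ for $d+1$ rounds and applies $\chi(\mathsf S)$ to the observations of those rounds. By (8) and (9), the result is $F_j(q)$ with admissible error.

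*Affine $F$.* The leader sends $q$ throughout the slot. Group the slots into blocks of $2d$ slots. Each slot has length $2D$, except that the last slot of a block has length $2D+1$. A block then has $\Lambda=4dD+1$ rounds. The slot starts within a block share a parity, and this parity alternates between blocks. The leader begins with six extra blocks in which it sends $z_0$, and we count these as part of the first slot.

Put $f^t=F_j(b^t)$. As $\chi(1)=\pi(1)=1$, the affine map $F_j$ commutes with the combinations in (9). Hence $\chi(\mathsf S)^2o=\mathsf S\pi(\mathsf S)^2f$, with admissible error. Comparing degrees, by round $s+2d_j-1$ the leader knows, with admissible error,
$$M^s=\sum_{i=0}^{2d}\beta_if^{s-i}.$$
Here the $\beta_i$ are the coefficients of $\pi^2$ in descending order, padded by zeros. Thus $\beta_0\ne0$ and $\sum_i\beta_i=1$. If the current slot starts at $t_0$, the values $M^s$ with $s\le t_0$ are available by its end.

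We claim that, for sequences $f$ that are constant on slots, the values $M^s$ with $t_0-5\Lambda<s\le t_0$ determine $f^{t_0}$. By linearity, suppose that they all vanish. The increments $h^s=f^s-f^{s-1}$ then satisfy the same recurrence. Multiplying the polynomial $\beta(\zeta)=\sum_i\beta_i\zeta^i$ by $\beta(-\zeta)$ gives a recurrence
$$\sum_{i=0}^{2d}\beta_i'h^{s-2i}=0,\qquad\beta_0'=\beta_0^2\ne0,\qquad t_0-4\Lambda<s\le t_0.$$

This range contains three consecutive complete blocks, and $h$ vanishes except at slot starts. In the first block, $h$ vanishes at $2d$ consecutive times of one parity. By the recurrence, it vanishes at all later times of that parity up to $t_0$. The second block does the same for the other parity. So $f$ is constant from the third block through $t_0$, and $f^{t_0}=M^{t_0}=0$. This proves the claim.

Consequently $F_j(q)=f^{t_0}$ is a linear combination of these $5\Lambda$ values. The slot pattern is periodic, so finitely many sets of coefficients suffice, all depending only on $W$. Applying them to the observed values gives an admissible error. ∎

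**Theorem 2.** *Let $\Omega=\mathbb R^n$ and let Assumptions 1–4 hold. Let $N=d$, or $N=D$ if $F$ is affine. Suppose that the leader performs*
$$y_m=z_m-\eta u_m,\qquad z_{m+1}=z_m-\eta u_m',$$
*where $u_m$ and $u_m'$ are given by Lemma 3 at $z_m$ and $y_m$. There are $c,C$, depending only on $W$, such that for $\kappa\ge C$ and $\alpha\le c/(\ell\sqrt\kappa)$,*
$$\|\mathbf x^k-\mathbf x^*\|\le C\sqrt\kappa\,\exp\Big\{-\frac k{96\kappa N}\Big\}\|\mathbf x^0-\mathbf x^*\|.$$

*Proof.* Call the two slots of step $m$ cycle $m$. Define
$$R_m=\|z_m-y_m\|,\qquad\xi_m=\eta\max\{\|u_m-F(z_m)\|,\|u_m'-F(y_m)\|\}.$$
Put $S_m=R_m+\xi_m+R_{m-1}+\xi_{m-1}$, with $R_{-1}=\xi_{-1}=0$ and $y_{-1}=b^{-1}=z_0$. We have
$$\eta\|F(z_m)\|\le R_m+\xi_m,\qquad\|z_m-y_{m-1}\|\le R_{m-1}/4+2\xi_{m-1}.$$
So in cycle $m$, $\|b^t-b^{t-1}\|\le CS_m$ and $\|F(b^t)\|\le C\ell S_m$.

Let $v_t=\|U^t-\mathbf 1(b^{t-1})^{\mathrm T}\|$, so that $v_0=0$. The identity $U^{t+1}-\mathbf 1(b^t)^{\mathrm T}=V(U^t-\mathbf 1(b^t)^{\mathrm T})$ and (8) give
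$$v_{t+1}\le\rho v_t+CS_m,\qquad\varepsilon_{t+1}\le(\rho+C\alpha\ell)\varepsilon_t+C\alpha\ell(v_t+S_m).\tag{10}$$
Put $\rho_1=(1+\rho)/2$. For small $c$ and a large constant $C'$ depending on $W$, the quantity $\phi_t=\varepsilon_t+C'\alpha\ell v_t$ satisfies $\phi_{t+1}\le\rho_1\phi_t+C\alpha\ell S_m$. Every cycle has at most $C$ rounds. Unrolling this inequality and using Lemma 3, we get
$$\xi_m\le C\rho_1^m\varepsilon_0+C\alpha\ell\sum_{i\le m}\rho_1^{m-i}(R_i+\xi_i).$$

Let $\nu=(1-\frac1{8\kappa})^{-1}$. For $\kappa\ge C$ we have $\rho_1\sqrt\nu\le(1+\rho_1)/2$. Multiply the last inequality by $\nu^{m/2}$, apply Young's convolution inequality, and absorb the $\xi$ terms on the left. For every $M$,
$$\sum_{m\le M}\nu^m\xi_m^2\le C\varepsilon_0^2+C\alpha^2\ell^2\sum_{m\le M}\nu^mR_m^2.\tag{11}$$
On the other hand, summing Proposition 2 with weights $\nu^{m+1}$ gives
$$\nu^{M+1}\|z_{M+1}-x^*\|^2+\frac\nu8\sum_{m\le M}\nu^mR_m^2\le\|z_0-x^*\|^2+28\kappa\nu\sum_{m\le M}\nu^m\xi_m^2.$$

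Insert (11). Since $\kappa\alpha^2\ell^2\le c^2$, the $R_m$ terms on the right are absorbed for small $c$. Also $\varepsilon_0\le C\|\mathbf x^0-\mathbf x^*\|$. Hence $\|z_m-x^*\|$, $R_m$ and $\xi_m$ are all at most
$$C\sqrt\kappa\,\nu^{-m/2}\|\mathbf x^0-\mathbf x^*\|.$$
By (10), the same bound holds in cycle $m$ for $v_t$ and $\varepsilon_t$, and therefore for $\|\mathbf x^t-\mathbf x^*\|$. Finally, $\nu^{-m/2}\le e^{-m/(16\kappa)}$, and round $k$ belongs to a cycle $m\ge(k-C)/(6N)$. ∎

Call a method *zero-respecting* if it starts at zero and a player makes a coordinate nonzero only after seeing it nonzero in its own gradient or in a received message. All players may be reprogrammed, and message sizes are unrestricted. The method of Theorem 2, started at zero, belongs to this class. The standard chain argument (cf. [16], [10]), included in the Appendix, gives the following benchmark.

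**Proposition 3.** *For every graph and every $\kappa\ge2$, there is a strongly monotone quadratic game, with square-summable sequences as actions, in which every zero-respecting method satisfies*
$$\|\mathbf x^k-\mathbf x^*\|\ge\exp\Big\{-\frac2\kappa\Big(1+\frac kD\Big)\Big\}\|\mathbf x^0-\mathbf x^*\|.$$

Thus, for ill-conditioned unconstrained quadratic games on any network, reprogramming all players within this class improves on the dimension-free time constant of a single leader by at most an absolute factor.

## IV. EXAMPLES

*Complete graph.* For $W=\mathbf 1\mathbf 1^{\mathrm T}/n$ we have $d=1$, $\chi(\zeta)=n\zeta-(n-1)$ and $a_0=-(n-1)$. To move the network from $q_-$ to $q$, the leader sends
$$q+(n-1)(q-q_-)$$
once. In effect, it extrapolates on behalf of all $n-1$ followers. It then reads each follower's direction as $no^{t+1}-(n-1)o^t$.

*Nonlinear games.* On a distance-regular graph with equal edge weights, the vectors that depend only on the distance to the leader form a $V$-invariant space containing $w$. Hence $d\le D$. On a path, $d\le n-1=D$ for any weights. So on paths, and on equally weighted cycles, hypercubes and complete graphs, Theorem 2 gives the optimal order $\kappa D$ for nonlinear games as well.

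## V. CONCLUSION

In consensus-based Nash equilibrium seeking, one arbitrary player can replace the quadratic dependence on the condition number by a linear one, up to a logarithm. On a known network, and for unconstrained quadratic games, it matches the order attainable by a complete redesign.

The constrained result requires box constraints known to the leader. The constants $c,C$ in Theorem 2 may depend badly on $W$, although the exponent does not. Both methods assume exact messages, since the leader divides its observations by $\alpha$. Private convex constraints, noisy links, and the optimal network dependence for nonlinear games on arbitrary graphs remain open.

## REFERENCES

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[2] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Mat. Metody*, 1976.

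[3] G. Kotsalis, G. Lan, and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation," *SIAM J. Optim.*, 2022.

[4] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," arXiv:1809.07383.

[5] T. Tatarenko and A. Nedić, "Geometric convergence of distributed gradient play in games with unconstrained action sets," arXiv:1907.07144.

[6] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," arXiv:2003.10871.

[7] T. Tatarenko and A. Nedić, "Accelerating distributed Nash equilibrium seeking," arXiv:2310.15384.

[8] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703.

[9] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460.

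[10] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604.

[11] T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, 2007.

[12] H. G. Tanner, "On the controllability of nearest neighbor interconnections," *IEEE CDC*, 2004.

[13] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[14] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *American Control Conference*, 2007.

[15] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, 1987.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

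## APPENDIX

*1. Proof of Proposition 1.* For a pair $i\ne j$ to be chosen, consider the games
$$F_i=ax_i+bx_j,\qquad F_j=ax_j-bx_i,\qquad F_l=ax_l\quad(l\ne i,j).$$
We use $(a,b)=(L,0)$, or $a=\mu$ and $0\le b\le L/2$. For $\gamma\ge2$ these satisfy the assumptions.

Let $s^k$ be the diagonal of $\mathbf x^{k+1}-W\mathbf x^k$. Then (2) is a linear iteration on $(\mathbf x^k,s^{k-1})$, with
$$s_l^k=-\alpha\big(F_l(\hat x_{(l)}^k)+\lambda as_l^{k-1}\big).$$
No left eigenvector annihilates all initial states $(\mathbf x^0,0)$. Indeed, it would have the form $(0,y)$, and testing on consensus matrices would give $y^{\mathrm T}F\equiv0$, hence $y=0$. It therefore suffices to bound the spectral radius from below.

Let $\omega_2,\dots,\omega_n\in(-1,1)$ be the eigenvalues of $W$ other than $1$, with orthonormal eigenvectors $\psi_m$. Put $Q(z)=W(zI-W)^{-1}$. For $b=0$, column $i$ and $s_i$ form a subsystem with characteristic polynomial
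$$\det(zI-W)\big(z+\alpha a\lambda+\alpha azQ_{ii}(z)\big).$$
Its value at $1$ is $(\alpha a/n)\prod_m(1-\omega_m)$, and the sum of its roots is $\operatorname{tr}W-\alpha a(w_{ii}+\lambda)$. Take $a=L$. Either the iteration diverges, or all roots lie in the closed unit disc, which forces $\alpha L\le C$ and $\alpha\lambda L\le C$. We may thus assume that $t=\sqrt{\alpha\mu/n}$ and $\beta=\alpha\lambda\mu$ tend to zero uniformly as $\gamma\to\infty$.

Near $z=1$, the matrix $A(z)=n(z-1)Q(z)$ is analytic, with
$$A(1)=\mathbf 1\mathbf 1^{\mathrm T},\qquad A'(1)=n\sum_{m\ge2}\frac{\omega_m}{1-\omega_m}\psi_m\psi_m^{\mathrm T}.$$
The rows of $A'(1)$ sum to zero, and its trace exceeds $-n(n-1)/2$. So some pair $i\ne j$ has $h:=A_{ij}'(1)<1/2$. Choose this pair and put $K=\sqrt{3/(1-2h)}$.

Now take $a=\mu$, and let $P_l(z)=(z-1)(1+\beta/z)+t^2A_{ll}(z)$. Substituting a solution proportional to $z^k$ shows that every root $z\ne1$ near $1$ of
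$$P_i(z)P_j(z)+(\alpha b/n)^2A_{ij}(z)^2=0$$
is an eigenvalue of the iteration.

Set $b=K\sqrt{n\mu/\alpha}$, so that $\alpha b/n=Kt$. Substitute $z=1+tv$ and divide by $t^2$. The resulting equation is analytic in $(v,t,\beta)$, and at $t=0$ it reads $(1+\beta)^2v^2+K^2=0$. The implicit function theorem gives an analytic root with
$$v(0,\beta)=\frac{\mathrm iK}{1+\beta},\qquad\partial_tv(0,0)=-1-K^2h.$$
Consequently, for large $\gamma$,
$$|z|^2=1+t^2\big(K^2(1-2h)-2+o(1)\big)=1+t^2(1+o(1))>1.$$
If $\alpha\ge4K^2n\mu/L^2$, this $b$ is at most $L/2$, and the method diverges. Otherwise $t^2<4K^2/\gamma^2$. In that case take $b=0$. Then $P_i$ has a root $z=1-t^2(1+o(1))\ge1-8K^2/\gamma^2$. ∎

*2. Proof of Proposition 3.* Choose two players at distance $D$. Give one the odd coordinates and the other the even coordinates of a sequence $(y_s)_{s\ge1}$. Define their gradients by
$$F(y)_s=\mu y_s+\tfrac\ell4(y_{s+1}-y_{s-1}),\qquad y_0:=1,$$
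and let $F_i=\mu x_i$ for everyone else. The game is quadratic, and $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz. Its equilibrium has $y_s^*=e^{-\vartheta s}$, where $\sinh\vartheta=2/\kappa$, so $\vartheta\le2/\kappa$.

Each coordinate first becomes nonzero at its owner. No coordinate beyond $s$ can become nonzero until coordinate $s$ has reached the other player, which takes $D$ rounds. After $k$ rounds, all coordinates beyond $1+k/D$ therefore vanish in every estimate. The corresponding tail of $y^*$ has norm at least $e^{-\vartheta(1+k/D)}\|y^*\|$. ∎
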